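# Regularity and Singularities of Tensor Product Approximations on Non-Product Domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Best low-rank approximations in $L^2(\mathbb R^N)$ are known to inherit the Sobolev regularity of the target function. We study this property on bounded open sets that are stable under shrinking a single coordinate, such as the unit ball and the standard simplex. For $0\le s<1/2$, every locally best canonical or Tucker approximation of an $H^s$ function on such a set lies in $H^s$, with a bound independent of the rank. This range is optimal for the class. On the unit disc the statement fails for every $s>1/2$, already in rank one. We also give a polynomial of degree eight whose unique best rank-one approximation on the disc, among products of measurable factors, is $256\,|x|^{15/2}(1-y^2)^{-3/4}$.

**Keywords** Low-rank approximation · Non-product domains · Sobolev spaces · Hardy operator

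**Mathematics Subject Classification** 15A69 · 41A46 · 46E35 · 49N60

## 1 Introduction

A sum of products of univariate functions makes sense on any open set $\Omega\subseteq\mathbb R^N$, whether or not $L^2(\Omega)$ is a tensor product space. We say that $g\in L^2(\Omega)$ has *rank* at most $r$ if

$$g(x)=\sum_{k=1}^r u_k^1(x_1)\,u_k^2(x_2)\cdots u_k^N(x_N)\quad\text{for almost all }x\in\Omega,$$

with measurable factors $u_k^n$. It has *Tucker rank* at most $(r_1,\dots,r_N)$ if it is a linear combination of the products $u^1_{k_1}\otimes\cdots\otimes u^N_{k_N}$ with $1\le k_n\le r_n$. All functions in this article are real-valued, and all ranks are finite. For either format, and a given $f\in L^2(\Omega)$, we consider the problem

$$\|f-g\|_{L^2(\Omega)}=\min,\qquad g\text{ of at most the prescribed rank}.\tag{1.1}$$

For $\Omega=\mathbb R^N$, Uschmajew [8, Theorems 4.5 and 5.2] proved that local minima of (1.1) belong to $H^s$ whenever $f$ does, for every $s\ge0$. So do the factors in their minimal representations. He obtained corresponding results for infinitely differentiable functions with compact support or rapid decay [8, Theorem 6.5], and pointed to products of measurable sets as a further setting. We ask how much of this remains true when the domain is not a product.

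We work with the following class. A bounded open set $\Omega$ is called *monotone* if

$$x\in\Omega\quad\Longrightarrow\quad(x_1,\dots,\lambda x_n,\dots,x_N)\in\Omega\qquad\text{for all }n\text{ and }0<\lambda\le1 .$$

Examples are the unit ball, the standard simplex, and an L-shaped domain with its outer corner at the origin.

On this class, regularity is inherited exactly in the range $s<1/2$. Theorem 3.2 proves the positive part, with a constant that depends neither on the rank nor on the domain. Theorem 5.2 shows that $H^{1/2}$ can be missed for a smooth target on an L-shaped domain. It also shows that every $H^t$ with $t>1/2$ can be missed for a smooth target on a suitable smooth convex domain.

One might attribute these two examples to a re-entrant corner and a flat boundary point. Our main examples therefore concern the unit disc $D$. By Theorem 5.3, for every $s>1/2$ there is an $f\in H^s(D)$ whose unique best rank-one approximation lies in no $H^t(D)$ with $t>s/2+1/4$. Theorem 6.1 shows that even polynomials are affected. The unique best rank-one approximation of

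$$p(x,y)=232\,(2-3y^2)\,x^6-125\,(2-7y^2)(1-y^2)\,x^4+21\,(2-11y^2)(1-y^2)^2x^2\tag{1.2}$$

in $L^2(D)$ is

$$g(x,y)=256\,\frac{|x|^{15/2}}{(1-y^2)^{3/4}} .\tag{1.3}$$

This function is singular along an entire diameter, and its second factor is not square integrable. The chord averages of a polynomial over $D$ are polynomials, so the fractional exponents do not come from the chord lengths alone. They are selected by the nonlinear problem.

The later work on Sobolev regularity of low-rank approximations that we know of, such as [1, 5], concerns product domains. For $N=2$, the discrete counterpart of (1.1) is the approximation of a matrix with missing entries [3]. There the infimum need not be attained, and the problem is NP-hard even in rank one [4]. In particular, the singular value decomposition no longer identifies the minimizer. The main difficulty in constructing examples is thus to prove global optimality, for which we derive a criterion in Sect. 4.

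Three known ideas enter the proofs. Gaining half a derivative from minimality and one-sided translations is in the spirit of Savaré's method for elliptic equations [6]. The last step in Theorem 3.2 is an operator-valued form of the fact that jump functions multiply $H^s$ for $s<1/2$, see [7]. Lemma 4.1 is a weighted form of the classical isometry associated with the Cesàro operator [2]. We prove the versions we need.

## 2 The Main Idea

Write $x=(t,z)\in\mathbb R\times\mathbb R^{N-1}$ and $\Omega_t=\{z:(t,z)\in\Omega\}$. If all factors except those depending on $t$ are frozen, then (1.1) becomes a linear least squares problem on each section $\Omega_t$. On a product domain, the resulting orthogonal projection does not depend on $t$. This is the mechanism of [8].

In our setting the projection varies with $t$, and its Gram matrix may degenerate. However, the sections of a monotone set are nested. The least squares error is then a monotone function of $t$, and it controls the variation of the projection.

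Let $V$ be a finite-dimensional space of measurable functions on $\mathbb R^{N-1}$. For a measurable set $A$, let $P_A$ be the orthogonal projection of $L^2(\mathbb R^{N-1})$ onto

$$V_A=\{1_Av: v\in V\}\cap L^2(\mathbb R^{N-1}).$$

We write $\|\cdot\|_A$ for the norm of $L^2(A)$ and omit the subscript when the set is clear.

**Lemma 2.1** *Fix $\varphi\in L^2(\mathbb R^{N-1})$ and put $\mu(A)=\|\varphi-P_A\varphi\|_A^2+\|\varphi\|_A^2$. If $A\subseteq B$, then*

$$\|P_B\varphi-P_A\varphi\|^2\le2\,\bigl(\mu(B)-\mu(A)\bigr).$$

*Proof* The function $1_AP_B\varphi$ belongs to $V_A$. Hence

$$\|\varphi-P_B\varphi\|_A^2=\|\varphi-P_A\varphi\|_A^2+\|P_A\varphi-P_B\varphi\|_A^2,$$

and consequently

$$\mu(B)-\mu(A)=\|P_A\varphi-P_B\varphi\|_A^2+\|\varphi-P_B\varphi\|_{B\setminus A}^2+\|\varphi\|_{B\setminus A}^2 .$$

The last two terms add up to at least $\frac12\|P_B\varphi\|^2_{B\setminus A}$. Since $P_A\varphi$ vanishes outside $A$ and $P_B\varphi$ outside $B$, the claim follows. □

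**Lemma 2.2** *Let $\Omega$ be monotone and $P_t=P_{\Omega_t}$. For every $\varphi\in L^2(\mathbb R^{N-1})$ the map $t\mapsto P_t\varphi$ is measurable, and*

$$\int_{\mathbb R}\|(P_{t+h}-P_t)\varphi\|^2\,dt\le9h\,\|\varphi\|^2\qquad(h>0).\tag{2.1}$$

*Proof* On $(0,\infty)$ the sections decrease. By Lemma 2.1, the function $\mu(\Omega_t)$ is nonincreasing there, and $P_t\varphi$ is continuous wherever $\mu(\Omega_t)$ is. This gives measurability. Since $0\le\mu\le2\|\varphi\|^2$, the integral over $t>0$ is at most

$$2\int_0^\infty\bigl(\mu(\Omega_t)-\mu(\Omega_{t+h})\bigr)\,dt\le4h\|\varphi\|^2 .$$

The negative half-line is treated in the same way, and $t<-h$ contributes at most $4h\|\varphi\|^2$. For $-h<t<0$ we use that a difference of two orthogonal projections has norm at most one. □

## 3 Regularity of Order Less Than One Half

### 3.1 Notation

As in [8], we use the norms

$$\|f\|_s^2=\int(1+|\omega|^2)^s|\hat f(\omega)|^2\,d\omega,\qquad\|f\|_{s,n}^2=\int(1+\omega_n^2)^s|\hat f(\omega)|^2\,d\omega$$

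on $\mathbb R^N$. The space $H^s(\Omega)$ consists of the restrictions of functions in $H^s(\mathbb R^N)$ and carries the quotient norm.

Let $\Delta_h$ be the difference operator with step $h$ in the variable $x_n$. We recall two standard consequences of Plancherel's theorem. For $0<s<1$,

$$\|f\|_{s,n}^2\asymp\|f\|^2+\int_0^1h^{-2s-1}\|\Delta_hf\|^2\,dh,\tag{3.1}$$

with constants depending only on $s$. For $t>0$ and an integer $m>t$,

$$\sup_{h>0}h^{-2t}\|\Delta_{\pm h}^mf\|^2+\int_0^\infty h^{-2t-1}\|\Delta_{\pm h}^mf\|^2\,dh\le C_{t,m}\|f\|_t^2 .\tag{3.2}$$

We will use (3.2) to show that a function is not in $H^t(\Omega)$. For this we bound its differences from below, using only points of $\Omega$.

### 3.2 First-Order Conditions

Let $g$ be a local minimum of (1.1) in the topology of $L^2(\Omega)$. In both formats we can write

$$g(t,z)=\sum_{k=1}^q u_k(t)\,v_k(z)$$

in such a way that changing the $u_k$ respects the rank constraint. Let $V$ be the span of $v_1,\dots,v_q$. We extend $g$ by zero outside $\Omega$.

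**Lemma 3.1** *Let $\Omega$ be monotone and $f\in L^2(\mathbb R^N)$. Then $g(t,\cdot)=P_tf(t,\cdot)$ for almost every $t$.*

*Proof* It suffices to consider $t>0$. The spaces $\{v\in V:\|v\|_{\Omega_t}<\infty\}$ increase with $t$. Apart from finitely many points, $(0,\infty)$ is therefore a finite union of open intervals on each of which this space is constant.

Let $I$ be such an interval and $v$ an element of the corresponding space. If $w$ is bounded and measurable with compact support in $I$, then $w\otimes v\in L^2(\Omega)$, because $\|v\|_{\Omega_t}$ is monotone in $t$. Thus $g+\lambda\,w\otimes v$ is admissible for all $\lambda\in\mathbb R$. Local minimality gives

$$\int_Iw(t)\int_{\Omega_t}(f-g)(t,z)\,v(z)\,dz\,dt=0 .$$

Letting $w$ vary and $v$ run through a basis, we find that $(f-g)(t,\cdot)$ is orthogonal to $V_{\Omega_t}$ for almost all $t$. By Fubini's theorem, $g(t,\cdot)\in V_{\Omega_t}$ for almost all $t$. □

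### 3.3 Norm Estimates

**Theorem 3.2** *For $0\le s<1/2$ there is a constant $C_s$, depending only on $s$, with the following property. Let $\Omega\subset\mathbb R^N$ be monotone and $f\in L^2(\mathbb R^N)$. Let $g$ be a local minimum of (1.1) in the canonical or the Tucker format, extended by zero. Then*

$$\|g\|_{s,n}\le C_s\|f\|_{s,n},\qquad n=1,\dots,N.$$

*In particular, if $f\in H^s(\Omega)$, then $\|g\|_{H^s(\Omega)}\le C_s\sqrt N\,\|f\|_{H^s(\Omega)}$.*

*Proof* We take $n=1$ and regard $f$ as a function of $t$ with values in $L^2(\mathbb R^{N-1})$. By Lemma 3.1, $g=Pf$, where $(Pf)(t)=P_tf(t)$. The operator $P$ is a linear contraction on $L^2(\mathbb R^N)$, which settles the case $s=0$.

Let $s>0$. Decompose $f=\sum_{j\ge0}f_j$ by restricting $\hat f$ to $|\omega_1|\le1$ for $j=0$, and to $2^{j-1}<|\omega_1|\le2^j$ for $j\ge1$. We have

$$\Delta_h(Pf_j)(t)=P_{t+h}\,\Delta_hf_j(t)+(P_{t+h}-P_t)f_j(t).$$

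The first term has $L^2$ norm at most $2^jh\|f_j\|$.

For the second term, fix $t$. The function $\tau\mapsto(P_{t+h}-P_t)f_j(\tau)$ has spectrum in $[-2^j,2^j]$. Fourier inversion at $\tau=t$ and the Cauchy–Schwarz inequality give

$$\|(P_{t+h}-P_t)f_j(t)\|^2\le\frac{2^j}{\pi}\int_{\mathbb R}\|(P_{t+h}-P_t)f_j(\tau)\|^2\,d\tau .$$

We integrate over $t$ and apply (2.1) with $\varphi=f_j(\tau)$. The result is at most $\frac9\pi2^jh\|f_j\|^2$. Together with the trivial bound $\|\Delta_hPf_j\|\le2\|f_j\|$, this shows

$$\|\Delta_hPf_j\|\le3\min\{1,(2^jh)^{1/2}\}\,\|f_j\| .$$

For $2^{-m-1}<h\le2^{-m}$ it follows that

$$2^{ms}\|\Delta_hg\|\le3\sum_{j\ge0}\gamma_{m-j}\,2^{js}\|f_j\|,\qquad\gamma_k=2^{ks}\min\{1,2^{-k/2}\}.$$

The sequence $(\gamma_k)_{k\in\mathbb Z}$ is summable because $0<s<1/2$. Moreover, $\sum_j4^{js}\|f_j\|^2\le4^s\|f\|_{s,1}^2$. Young's convolution inequality and (3.1) yield the first assertion.

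The second assertion follows by applying the first to an arbitrary extension of $f$, since

$$(1+|\omega|^2)^s\le\sum_{n=1}^N(1+\omega_n^2)^s\le N(1+|\omega|^2)^s. \qquad\square$$

*Remark 3.3* The theorem does not assert that minima exist. It also concerns $g$ rather than the individual factors. Example (1.3) shows that these need not even be square integrable.

## 4 A Sufficient Condition for Global Optimality

From now on $N=2$ and $r=1$. In this section

$$\Omega=\{(x,y):0<y<1,\ 0<x<\ell(y)\},\tag{4.1}$$

where $\ell$ is positive, bounded and nonincreasing. The horizontal sections will be called *rows* and the vertical ones *columns*. The column over $x$ is an interval with endpoints $0$ and $b(x)$. We write $\|F\|_y$ for the norm of $F(\cdot,y)$ in $L^2(0,\ell(y))$.

Let $g=u\otimes v\in L^2(\Omega)$ with $u,v>0$. Since $\Omega$ contains the rectangles $Q_y=(0,\ell(y))\times(0,y)$, the quantity

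$$W(y)=\int_0^yv(\tau)^2\,d\tau$$

is positive and finite for $0<y<1$. We introduce the Hardy operator

$$(M\varphi)(y)=\frac{v(y)}{W(y)}\int_0^y\varphi(\tau)v(\tau)\,d\tau .$$

**Lemma 4.1** *Let $0<b\le1$ with $W(b)<\infty$. Then for $\varphi,\psi\in L^2(0,b)$,*

$$(\varphi-M\varphi,\ \psi-M\psi)=(\varphi,\psi)-\frac{(\varphi,v)(\psi,v)}{W(b)} .$$

*In particular, $\|I-M\|\le1$ and $\|M\|\le2$.*

*Proof* Put $\Phi(y)=\int_0^y\varphi v$. Then $(\Phi^2/W)'=\varphi^2-(\varphi-M\varphi)^2$ almost everywhere. Also $\Phi(y)^2/W(y)\le\int_0^y\varphi^2\to0$ as $y\to0$. Integration proves the identity for $\psi=\varphi$, and polarization gives the general case. □

The lemma applies on almost every column. We let $M$ act on $L^2(\Omega)$ column by column, and note that $Mg=g$.

**Theorem 4.2** *Let $\Omega$ and $g$ be as above, let $f\in L^2(\Omega)$, and suppose that $R=f-g$ satisfies the normal equations*

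$$\int_0^{\ell(y)}R(x,y)u(x)\,dx=0,\qquad\int_0^{b(x)}R(x,y)v(y)\,dy=0\tag{4.2}$$

*for almost all $y$ and $x$, respectively. Put $S=R-MR$, $\delta(y)=\|S\|_y/\|g\|_y$, and*

$$\kappa=\min\Bigl\{2\operatorname*{ess\,sup}_y\delta(y),\ \Bigl(\int_0^1\frac{\delta^2v^2}{W}\,dy\Bigr)^{1/2}\Bigr\}.$$

*If $\kappa<1/2$, then $g$ is the unique best rank-one approximation of $f$. More precisely, every $\tilde g\in L^2(\Omega)$ of rank at most one satisfies*

$$\|f-\tilde g\|^2\ge\|f-g\|^2+(1-2\kappa)\,\|\tilde g-g\|^2.\tag{4.3}$$

*Proof* We first show that $S$ is orthogonal to $g$ on almost every row. Up to a null set, the union of the columns over $(0,\ell(y))$ consists of $Q_y$ and of all complete rows above height $y$. The two equations (4.2) therefore imply $\int_{Q_y}Rg=0$. Hence

$$\int_0^{\ell(y)}(MR)(x,y)\,u(x)\,dx=\frac{v(y)}{W(y)}\int_{Q_y}Rg=0,$$

and the first equation in (4.2) gives the orthogonality.

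Now let $\tilde g=\tilde u\otimes\tilde v$, and put

$$e=\tilde g-g,\qquad z=e-Me=\tilde g-M\tilde g .$$

Lemma 4.1 and the second equation in (4.2) give

$$(R,e)=(S,z),\qquad\|z\|\le\|e\|.\tag{4.4}$$

Fix a row on which $z\ne0$. On this row both $z$ and $M\tilde g$ are multiples of $\tilde u$. Thus the line spanned by $z(\cdot,y)$ in $L^2(0,\ell(y))$ contains

$$(M\tilde g)(\cdot,y)=g(\cdot,y)+(Me)(\cdot,y).$$

The sine of the angle between this line and $g(\cdot,y)$ is consequently at most $\|Me\|_y/\|g\|_y$. Since $S(\cdot,y)$ is orthogonal to $g(\cdot,y)$, we obtain

$$\Bigl|\int_0^{\ell(y)}Sz\,dx\Bigr|\le\delta(y)\,\|Me\|_y\,\|z\|_y .$$

This is trivially true on rows where $z=0$. By (4.4),

$$|(R,e)|\le\|e\|\Bigl(\int_0^1\delta(y)^2\,\|Me\|_y^2\,dy\Bigr)^{1/2}.$$

We have $\|Me\|\le2\|e\|$ by Lemma 4.1, and

$$\|Me\|_y\le v(y)\,W(y)^{-1/2}\,\|e\|\tag{4.5}$$

by the Cauchy–Schwarz inequality. Using the better of these two bounds gives $|(R,e)|\le\kappa\|e\|^2$. Now (4.3) follows from $\|f-\tilde g\|^2=\|R\|^2-2(R,e)+\|e\|^2$. □

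*Remark 4.3* Reflect $\Omega$ in both axes and extend $f$ and $g$ evenly. A rank-one function on the reflected domain has rank at most one on each of its four quarters. Adding four copies of (4.3), we see that the conclusion of the theorem also holds on the reflected domain.

## 5 Loss of Sobolev Regularity

### 5.1 Approximations with a Constant Factor

The examples of this section share one construction. Let $\Omega$ be as in (4.1), with $\int_0^1dy/\ell(y)<\infty$. Fix $\zeta\in C_0^\infty(1/4,1/2)$ with $\int\zeta=1$. Given $F\in L^2(\Omega)$ that vanishes for $y\le1/2$, let $\bar F(y)$ be its mean over the row at height $y$. We set

$$v=1+\bar F,\qquad c(x)=-\int_0^{b(x)}\bigl(F(x,y)-\bar F(y)\bigr)v(y)\,dy,\qquad f=1+F+c\otimes\zeta.\tag{5.1}$$

**Lemma 5.1** *Suppose that $v\ge1/2$ and that*

$$\rho^2=\int_0^1\frac{\|F\|_y^2+\bar F(y)^2}{\ell(y)}\,dy$$

*is sufficiently small, depending on $\Omega$ and $\zeta$. Then $f$ and $g=1\otimes v$ satisfy the hypotheses of Theorem 4.2.*

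*Proof* Let $\rho\le1$. Then $\int v^2\,dy\lesssim\int v^2/\ell\,dy\lesssim1$ and $\|c\|\le\|F\|\,\|v\|\lesssim\rho$.

The residual is $R=F-\bar F+c\otimes\zeta$. Since $v=1$ on the support of $\zeta$, the column equation holds by the definition of $c$. The function $c$ vanishes for $x>\ell(1/2)$ and has integral zero by Fubini's theorem. So the row equation holds as well.

We have $\|R\|^2\lesssim\int\|R\|_y^2/\ell\,dy\lesssim\rho^2$. For $y\le1/4$ the function $S$ vanishes. For $y>1/4$ we have $W\ge1/16$, and (4.5) applied to $R$ gives $\|S\|_y\le\|R\|_y+4v(y)\|R\|$. As $\|g\|_y^2=v^2\ell$, it follows that

$$\kappa^2\le\int_{1/4}^1\frac{\|S\|_y^2}{\ell\,W}\,dy\lesssim\rho^2 .\qquad\square$$

### 5.2 Smooth Targets

**Theorem 5.2** *In each of the following two cases there are a monotone domain $\Omega\subset\mathbb R^2$ and a function $f\in C^\infty(\mathbb R^2)$ with a unique best rank-one approximation $g$ in $L^2(\Omega)$:*

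*(a) $\Omega$ is L-shaped, and $g\notin H^{1/2}(\Omega)$;*

*(b) $\Omega$ is convex with $C^\infty$ boundary, and $g\notin H^t(\Omega)$ for all $t>1/2$.*

*Proof* (a) Let $\ell=2$ on $(0,3/4)$ and $\ell=1$ on $[3/4,1)$. Take $F=\varphi\otimes\chi$, where $\varphi\in C_0^\infty(0,1)$ has integral one, and $\chi\in C_0^\infty(1/2,1)$ is uniformly small and satisfies

$$\chi(3/4)\ne0,\qquad\int_{3/4}^1\chi(1+\chi)\,dy=0 .\tag{5.2}$$

To find $\chi$, choose nonnegative bumps $\chi_1,\chi_2$ with disjoint supports and equal integrals over $(3/4,1)$, such that $\chi_1(3/4)=1$. For small $\eta>0$, the intermediate value theorem provides $\lambda\in(0,2)$ for which $\chi=\eta(\chi_1-\lambda\chi_2)$ satisfies (5.2).

Lemma 5.1 applies with $\bar F=\chi/\ell$, and

$$c(x)=-\varphi(x)\int_0^1\chi v\,dy+\int_0^{b(x)}\bar Fv\,dy .$$

By (5.2), the last integral has the same value for $b(x)=1$ as for $b(x)=3/4$. Hence $f$ extends to a smooth function on $\mathbb R^2$. But $v$ jumps at $y=3/4$. The differences of $g$ in $y$ therefore satisfy $\|\Delta_hg\|^2\gtrsim h$ inside $\Omega$, and (3.2) excludes $g\in H^{1/2}(\Omega)$.

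(b) Choose a smooth bounded convex domain, symmetric in both axes, whose boundary near $(0,1)$ is the graph of $b(x)=1-e^{-1/x^2}$. Its first quarter has the form (4.1), with $\ell(y)^2=1/|\log(1-y)|$ near $y=1$. Let $\chi\ge0$ be a smooth cutoff that equals one near $y=1$ and is supported close enough to $1$ for this formula to apply.

For $F=\eta x^2\chi(y)$ with small $\eta>0$, Lemma 5.1 and Remark 4.3 apply, and $v=1+\eta\chi\ell^2/3$. We have

$$c(x)=-\eta x^2\int_0^{b(x)}\chi v\,dy+\frac\eta3\int_0^{b(x)}\chi\ell^2v\,dy .$$

Both integrals are continuous in $x$ and vanish outside a small neighborhood of $0$. Since $\ell(b(x))^2=x^2$, their derivatives are polynomials in $x^2$ and $\chi(b(x))$, multiplied by $b'(x)$. So $c$ is a smooth even function, and the even extension of $f$ is smooth.

On the rows $h<1-y<2h$ we have $|\Delta_{-h}v|\gtrsim|\log h|^{-2}$ and $\ell\gtrsim|\log h|^{-1/2}$. These rows contribute at least a multiple of $h|\log h|^{-9/2}$ to $\|\Delta_{-h}g\|^2$. By (3.2), $g\notin H^t(\Omega)$ for $1/2<t<1$, and hence for all $t>1/2$. □

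### 5.3 The Disc

Near the point $(0,1)$, a chord of length comparable to $\varepsilon$ lies at depth comparable to $\varepsilon^2$. Averaging over chords thus turns a feature of $f$ at scale $\varepsilon$ into a feature of $g$ at scale $\varepsilon^2$.

**Theorem 5.3** *For every $s>1/2$ there is an $f\in H^s(D)$ with a unique best rank-one approximation $g$ in $L^2(D)$ such that*

$$g\notin H^t(D)\qquad\text{for all }t>\frac s2+\frac14 .$$

*In particular, $g\notin H^s(D)$.*

*Proof* By Remark 4.3 we may work on the quarter disc. There $\ell(y)=\sqrt{1-y^2}$ and $b(x)=\sqrt{1-x^2}$, and $\ell^2/2\le1-y\le\ell^2$.

Choose $\psi\in C_0^\infty(1,2)$ with $\psi\ge0$ and $\psi\ne0$, and put $\varphi(\xi)=(\xi\psi(\xi))'$. Let $\chi\in C_0^\infty(-1,1)$ equal one on $[-1/2,1/2]$. For $j\ge1$ and $0<\eta\le1$ define

$$\varepsilon_j=2^{-3^j},\qquad a_j=\eta\,2^{-j}\varepsilon_j^{s-1},\qquad F_j(x,y)=a_j\,\varphi\Bigl(\frac x{\varepsilon_j}\Bigr)\chi\Bigl(\frac{1-y}{\varepsilon_j}\Bigr).$$

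Let $F=\sum_jF_j$, and let $v$, $c$ and $f$ be given by (5.1).

*Optimality.* Inside the quarter disc, $F_j$ vanishes outside the rows $\varepsilon_j^2/2<1-y<\varepsilon_j$. These ranges are pairwise disjoint. The row mean of $F_j$ is

$$\bar F_j(y)=a_j\,\psi(\ell(y)/\varepsilon_j).$$

Here the factor $\chi$ has disappeared, because $\psi(\ell/\varepsilon_j)\neq0$ implies $1-y<4\varepsilon_j^2\le\varepsilon_j/2$. In particular $v\ge1$. Moreover,

$$\rho^2\lesssim\sum_j\bigl(a_j^2\varepsilon_j^{3/2}+a_j^2\varepsilon_j\bigr)\lesssim\eta^2\sum_j4^{-j}\varepsilon_j^{2s-1}\le\eta^2 .$$

For small $\eta$, Lemma 5.1 shows that $g=1\otimes v$ is the unique best approximation of $f$.

*Regularity of $f$.* Scaling gives $\|F_j\|_s\lesssim a_j\varepsilon_j^{1-s}\le2^{-j}$. Next, $c=\sum_jc_j$, where $c_j$ is the contribution of the $j$th range of rows. We drop the index from $a_j$ and $\varepsilon_j$ and substitute $\ell(y)=\varepsilon\tau$ in the terms containing $\psi$. For $0\le\xi\le2$ this yields

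$$\begin{aligned}c_j(\varepsilon\xi)={}&-a\varphi(\xi)\Bigl(\varepsilon\int_0^1\chi(\tau)\,d\tau-1+\sqrt{1-\varepsilon^2\xi^2}\Bigr)\\&+\varepsilon^2\int_\xi^2\Bigl(a\psi(\tau)+a^2\psi(\tau)\bigl(\psi(\tau)-\varphi(\xi)\bigr)\Bigr)\frac{\tau\,d\tau}{\sqrt{1-\varepsilon^2\tau^2}},\end{aligned}$$

while $c_j(\varepsilon\xi)=0$ for $\xi\ge2$. As a function of $\xi$, this is smooth and constant on $[0,1]$. Since $a\varepsilon\le1$, it is $O(a\varepsilon)$ together with each of its derivatives, uniformly in $j$. The even extension of $c_j$ therefore satisfies

$$\|c_j\|_{H^s(\mathbb R)}\lesssim a_j\varepsilon_j^{3/2-s}\le2^{-j}.$$

Both series converge in $H^s$. As $F_j$ and $\zeta$ vanish near the axes of reflection, the even extension of $f$ belongs to $H^s(D)$.

*Irregularity of $g$.* Suppose $g\in H^t(D)$ with $t>0$. Fix an integer $m>t$ and put $h=4\varepsilon_j^2$. If $\bar F_j(y)\ne0$ and $j$ is large, then

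$$4\varepsilon_j^2<1-(y-kh)<\varepsilon_{j-1}^2/2\qquad(1\le k\le m),$$

so that $v(y-kh)=1$. Hence $|\Delta_{-h}^mg|=\bar F_j$ on these rows, and all points involved lie in $D$. Now (3.2) gives

$$\eta\,2^{-j}\varepsilon_j^{s+1/2}=a_j\varepsilon_j^{3/2}\lesssim\|\bar F_j\|_{L^2(D)}\lesssim\varepsilon_j^{2t}.$$

Since $\varepsilon_j=2^{-3^j}$, this forces $2t\le s+1/2$. □

## 6 A Polynomial with a Singular Best Approximation

The targets in Theorem 5.3 have finite smoothness. In the next example, both the target and the boundary are algebraic.

**Theorem 6.1** *Let $p$ and $g$ be given by (1.2) and (1.3). There is a constant $\gamma>0$ such that*

$$\|p-\tilde g\|_{L^2(D)}^2\ge\|p-g\|_{L^2(D)}^2+\gamma\,\|\tilde g-g\|_{L^2(D)}^2\tag{6.1}$$

*for every $\tilde g\in L^2(D)$ of rank at most one. Thus $g$ is the unique best rank-one approximation of $p$. It is not of class $C^8$ near any point of the diameter $x=0$, and it does not belong to $H^{15/4}(D)$.*

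*Proof* We apply Theorem 4.2 on the quarter disc, with

$$\ell=\sqrt{1-y^2},\qquad u=256\,x^{15/2},\qquad v=\ell^{-3/2},\qquad W=y/\ell .$$

In terms of $\xi=x/\ell\in(0,1)$ we have $g=256\,\ell^6\xi^{15/2}$, so $g$ is bounded. With $(d_0,d_1,d_2)=(232,-125,21)$, the polynomial is

$$p=\sum_{k=0}^2d_k\bigl(2-(4k+3)y^2\bigr)\,\ell^{2k}x^{6-2k}.$$

From the identity

$$\frac{d}{dy}\bigl(2y\,\ell^{2k+1/2}\bigr)=\bigl(2-(4k+3)y^2\bigr)\,\ell^{2k}\,v$$

we obtain $Mp=2\sum_kd_k\ell^{2k}x^{6-2k}$. Since $Mg=g$, the residual $R=p-g$ and the function $S=R-MR=p-Mp$ satisfy

$$MR=\ell^6E(\xi),\qquad S=-y^2\ell^6q(\xi),$$

where

$$E(\xi)=464\,\xi^6-250\,\xi^4+42\,\xi^2-256\,\xi^{15/2},\qquad q(\xi)=696\,\xi^6-875\,\xi^4+231\,\xi^2 .$$

The column equation in (4.2) says that $MR$ vanishes at the top of each column, that is, at $\xi=1$. This holds because

$$E(1)=464-250+42-256=0 .$$

The row equation follows from $R=MR+S$ and

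$$\int_0^1E(\xi)\,\xi^{15/2}d\xi=32-20+4-16=0,\qquad\int_0^1q(\xi)\,\xi^{15/2}d\xi=48-70+22=0 .$$

It remains to bound $\delta$. We have $\int_0^1(256\,\xi^{15/2})^2d\xi=4096$ and

$$\begin{aligned}\int_0^1q^2\,d\xi&=\frac{484416}{13}-\frac{1218000}{11}+\frac{1087177}{9}-\frac{404250}{7}+\frac{53361}{5}\\&=254+\frac{10}{13}-\frac3{11}+\frac49+\frac15<256 .\end{aligned}$$

Therefore

$$\sup_y\delta(y)^2=\sup_y\frac{y^4}{4096}\int_0^1q^2\,d\xi<\frac1{16},$$

and $\kappa<1/2$. Theorem 4.2 and Remark 4.3 prove (6.1).

The eighth derivative of $|x|^{15/2}$ is unbounded near $x=0$, which gives the assertion about the diameter. Finally, $v^{(4)}(y)\gtrsim(1-y)^{-19/4}$ near $y=1$. For small $h$, on the rows $h<1-y<2h$, we thus have

$$|\Delta_{-h}^4v|\gtrsim h^{-3/4},\qquad\int_0^{\ell}u^2\,dx\gtrsim h^8 .$$

These rows contribute at least a multiple of $h^{15/2}$ to $\|\Delta^4_{-h}g\|^2$. The integral in (3.2) therefore diverges for $t=15/4$. □

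The singularity cannot be avoided by restricting the factors to a smoother class.

**Corollary 6.2** *Minimize $\|p-\tilde u\otimes\tilde v\|_{L^2(D)}$ over $\tilde u,\tilde v\in L^2(-1,1)$, or over polynomials $\tilde u,\tilde v$ of arbitrary degree. In both cases the infimum is not attained, and the products in every minimizing sequence converge in $L^2(D)$ to the function (1.3).*

*Proof* Cutting off $v$ near $y=\pm1$ and then approximating both factors in $L^2(-1,1)$ shows that $g$ is a limit of products of polynomials. So the infimum equals $\|p-g\|$, and (6.1) gives the convergence. In any factorization of $g$, the second factor is a nonzero multiple of $(1-y^2)^{-3/4}$, which is not in $L^2(-1,1)$. □

*Remark 6.3* All examples extend to every order $N\ge3$. Replace the domain by its product with $(0,1)^{N-2}$, which is again monotone, and let the target and $g$ be independent of the new variables. A rank-one function restricts to a function of rank at most one on each planar slice. Integrating (4.3) over the slices shows that $g$ remains the unique best approximation. The lower bounds for its differences are unchanged.

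## 7 Conclusion

On monotone domains, low-rank approximations inherit $H^s$ regularity for $s<1/2$, uniformly in the rank. For no larger $s$ is this true of the whole class. On the disc, inheritance fails for every $s>1/2$, and a best rank-one approximation of a polynomial can have interior singularities. The product structure of the domain is therefore essential for the higher-order results of [8].

Two questions about the disc remain open. We have not decided the single case $s=1/2$. We also do not know exactly how much regularity survives for $s>1/2$. If $t^*(s)$ is the supremum of all $t$ such that every best rank-one approximation of an $H^s(D)$ function lies in $H^t(D)$, then our results give

$$\frac12\le t^*(s)\le\min\Bigl\{\frac s2+\frac14,\ \frac{15}4\Bigr\}\qquad(s>1/2).$$
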